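# A short proof of the mixture representation of hierarchical reinforced urn processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fortini and Petrone (2012) showed that a hierarchical reinforced urn process is a mixture of Markov chains with a hierarchical Dirichlet process prior. We prove this equality in law, for any color distribution on the real line, by an induction whose step is two applications of one elementary Dirichlet identity. The proof uses no exchangeability, recurrence or limit theorem. When the color distribution is not finitely supported, which covers both cases they treat, a brief further argument recovers the mixing parameters from the observed colors.

*Keywords:* Mixtures of Markov chains; Hoppe's urn; Hierarchical Dirichlet process; Conjugacy; Infinite hidden Markov models

## 1. Introduction

In this note we give a direct proof of the main result of Fortini and Petrone (2012, Propositions 4 and 5). It concerns a *hierarchical reinforced urn process* (hierarchical RUP), a walk on a family of Hoppe urns that obtain their colors from a common oracle urn. The scheme builds on the RUPs of Muliere et al. (2000) and is a colored form of the *infinite hidden Markov model* (iHMM) of Beal et al. (2002). The result says that the walk is a mixture of Markov chains, and that the rows of the random transition matrix follow the *hierarchical Dirichlet process* of Teh et al. (2006).

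The original proof starts from a fixed color distribution. It establishes Markov exchangeability and recurrence, applies the representation theorems of Diaconis and Freedman (1980) and Fortini et al. (2002), and identifies the rows through the theorem of Blackwell and MacQueen (1973). The last theorem is then applied to the oracle, and conditioning on its directing measure gives the hierarchical case. The result is reviewed in Fortini and Petrone (2024, Example 4.10), and Van Gael and Ghahramani (2011) discuss the corresponding equivalence for the iHMM.

Without an oracle, a shorter argument is well known: one samples all the draws of each urn in advance and represents each sequence as a mixture (Pemantle, 1988; see also Enriquez and Sabot, 2002, and Sabot and Tournier, 2017, Lemma 2). Its extension to the hierarchical scheme still passes through the Blackwell–MacQueen theorem at both levels.

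We start instead from the mixture and compute the effect of one transition. The outcome is a sum of two terms, which are the two moves of the urn scheme: drawing a colored ball and consulting the oracle. Induction completes the proof, for known and unknown colors at once.

The ingredients are classical. The identity we use is the one-observation case of the conjugacy theorem of Ferguson (1973); see Last (2018) for its form as a Mecke equation. Iterating it is the usual way to obtain a single Pólya urn from a Dirichlet prior, and Staton et al. (2018) take its two-color version as an axiom. The family of laws in our induction appears in the posterior analysis of grouped data by Teh et al. (2006) and Teh and Jordan (2010). Our contribution is the observation that one step within this family proves the whole representation, even though the urns are created and selected by the walk itself.

Section 2 proves the identity. Section 3 applies it to urns with fixed color distributions, and Section 4 to the hierarchical process. Section 5 contains final remarks.

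## 2. Brief review of Hoppe urns and Dirichlet processes

For a finite measure $\nu$ on $\mathbb R$, write $|\nu|=\nu(\mathbb R)$ and, if $\nu\neq0$, $\bar\nu=\nu/|\nu|$.

A *(colored) Hoppe urn* has $\gamma>0$ black balls and a color distribution $q$. Drawing a colored ball yields its color, while drawing a black ball yields a color sampled from $q$. The ball is put back, and a ball of the resulting color is added. After colors $y_1,\dots,y_m$, the urn is therefore described by $\nu=\gamma q+\sum_j\delta_{y_j}$. The next color $y$ has law $\bar\nu$, and $\nu$ becomes $\nu+\delta_y$.

Let $\mathcal P$ be the space of probability measures on $\mathbb R$, with the $\sigma$-field generated by the maps $p\mapsto p(A)$. The Dirichlet process $DP(\nu)$ is the law $D_\nu$ on $\mathcal P$ under which, for each finite Borel partition, $(p(A_1),\dots,p(A_k))$ is Dirichlet with parameters $(\nu(A_1),\dots,\nu(A_k))$. Coordinates with parameter zero vanish. The existence of this law (Ferguson, 1973) is the only fact about it that we quote. By definition, for each Borel set $A$,

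$$
p(A)>0\iff\nu(A)>0,\qquad D_\nu\text{-a.s.}\tag{1}
$$

An identity between measures means that the two sides give the same integral to every nonnegative measurable function. It remains true when the same probability kernel is appended to both sides, as one sees by first integrating the function against that kernel.

**Lemma 1.** *For every finite measure $\nu\ne0$ on $\mathbb R$,*

$$
D_\nu(dp)\,p(dy)=\bar\nu(dy)\,D_{\nu+\delta_y}(dp).\tag{2}
$$

**Proof.** It suffices to compare the two sides on sets $\{p:(p(A_1),\dots,p(A_k))\in B\}\times A_i$, where $A_1,\dots,A_k$ is a Borel partition. Indeed, by refining partitions, finite disjoint unions of such sets form an algebra that generates the product $\sigma$-field. Let $a=(\nu(A_1),\dots,\nu(A_k))$ and let $e_i$ be the $i$th unit vector. We must show that

$$
u_i\,\mathrm{Dir}_a(du)=\frac{a_i}{|\nu|}\,\mathrm{Dir}_{a+e_i}(du).
$$

If $a_i=0$, both sides vanish. If $a_i=|\nu|$, both are the point mass at $e_i$. Otherwise, discard the coordinates with $a_j=0$. The density of $\mathrm{Dir}_a$ is then $\Gamma(|\nu|)\prod_j u_j^{a_j-1}/\Gamma(a_j)$, and the equality follows from $\Gamma(s+1)=s\Gamma(s)$. □

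Let $I(p)$ be the set of atoms of $p$. By (1), the right side of (2) gives no mass to $\{(p,y):y\notin I(p)\}$. Hence neither does the left side, and $p(I(p))=1$ a.s. This is a classical proof that the Dirichlet process is discrete (see Ghosh and Ramamoorthi, 2003, Chapter 3).

## 3. Reinforced Hoppe urns

Let $I\subset\mathbb R$ be countable, and let $\mu=(\mu_x)_{x\in I}$ be a family of finite nonzero measures on $\mathbb R$. Denote by $R_\mu=\bigotimes_{x\in I}D_{\mu_x}$ the law of independent Dirichlet rows $\pi=(\pi_x)_{x\in I}$. For any family of measures, a superscript $xy$ will mean that $\delta_y$ is added to the member with index $x$. Lemma 1, applied to that factor of the product, reads

$$
R_\mu(d\pi)\,\pi_x(dy)=\bar\mu_x(dy)\,R_{\mu^{xy}}(d\pi),\qquad x\in I.\tag{3}
$$

This equation is all that the proof in Section 4.1 takes from the present section. It also settles the case without an oracle.

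Attach to each $x\in I$ a Hoppe urn $U_x$ with $\alpha_x>0$ black balls and color distribution $p_{0,x}$ on $I$, and put $\mu_x=\alpha_xp_{0,x}$. A *Hoppe RUP* starts from $X_0\sim\lambda$, a distribution on $I$, and takes $X_{n+1}$ to be the color obtained from $U_{X_n}$. The colored balls present at time $n$ are recorded by the family $T_n$, where

$$
T_{n,x}=\sum_{k=1}^n\mathbf 1\{X_{k-1}=x\}\,\delta_{X_k}.
$$

Thus, given the past and $X_n=x$, the law of $X_{n+1}$ is proportional to $\mu_x+T_{n,x}$.

**Proposition 1.** *A Hoppe RUP, recurrent or not, has the law of a mixture of Markov chains on $I$, with initial distribution $\lambda$ and independent rows $\Pi_x\sim DP(\alpha_xp_{0,x})$.*

**Proof.** Fix a path $x_0,\dots,x_n$ with transition counts $t$. Applying (3) once for each transition gives

$$
R_\mu(d\pi)\,\lambda(x_0)\,\pi_{x_0}(x_1)\cdots\pi_{x_{n-1}}(x_n)=P(X_0=x_0,\dots,X_n=x_n)\,R_{\mu+t}(d\pi).
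$$

Integrate over $\pi$. □

## 4. Hierarchical RUP

### 4.1. Known or unknown colors

Fix $\alpha,\gamma>0$ and any probability measure $q$ on $\mathbb R$. The *oracle* is a Hoppe urn with parameters $\gamma$ and $q$, and its first color is $X_0$. Each urn $U_x$ starts with $\alpha$ black balls. At time $n$ a ball is drawn from $U_{X_n}$ and put back. If it is colored, $X_{n+1}$ is its color. If it is black, $X_{n+1}$ is the result of a new draw from the oracle, which is reinforced as usual. In both cases a ball of color $X_{n+1}$ is added to $U_{X_n}$. The sequence $(X_n)$ is the *hierarchical Hoppe RUP*.

Let $\nu_n$ describe the oracle at time $n$, and let $T_n$ be as above. Then $X_0\sim q$, $\nu_0=\gamma q+\delta_{X_0}$ and $T_0=0$. Given the history $\mathcal F_n$ of all the urns, the triple $(X_n,\nu_n,T_n)=(x,\nu,t)$ moves to

$$
\begin{aligned}
&(y,\ \nu,\ t^{xy})&&\text{with probability }\ \frac{t_x(dy)}{\alpha+|t_x|},\\
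&(y,\ \nu+\delta_y,\ t^{xy})&&\text{with probability }\ \frac{\alpha\,\bar\nu(dy)}{\alpha+|t_x|}.
\end{aligned}\tag{4}
$$

Every observed color first came from the oracle, so $X_n$ is always an atom of $\nu_n$.

On the side of the mixture, the parameter is $\theta=(p,\pi)$, where $\pi$ has one row $\pi_x\in\mathcal P$ for each $x\in I(p)$. Define

$$
H_{\nu,t}(d\theta)=D_\nu(dp)\,R_{\alpha p+t}(d\pi),\qquad \alpha p+t=(\alpha p+t_x)_{x\in I(p)}.
$$

In words, $p\sim DP(\nu)$ and, given $p$, the rows are independent with $\pi_x\sim DP(\alpha p+t_x)$.

As to measurability, every atom of $p$ is a quantile of rational level. Scanning these levels in a fixed order therefore lists the distinct atoms measurably in $p$. We store the rows in that order, padding a finite list with copies of $p$, and set $\pi_x=p$ for $x\notin I(p)$. Then $\theta$ ranges in $\mathcal P\times\mathcal P^{\mathbb N}$, and both $(\theta,x)\mapsto\pi_x$ and $(\nu,t)\mapsto H_{\nu,t}$ are probability kernels.

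**Lemma 2.** *If $t$ is a family of transition counts and $x$ is an atom of the finite measure $\nu$, then*

$$
H_{\nu,t}(d\theta)\,\pi_x(dy)=\frac{t_x(dy)}{\alpha+|t_x|}\,H_{\nu,t^{xy}}(d\theta)+\frac{\alpha\,\bar\nu(dy)}{\alpha+|t_x|}\,H_{\nu+\delta_y,t^{xy}}(d\theta).\tag{5}
$$

**Proof.** By (1), $x\in I(p)$ for $D_\nu$-almost every $p$. So, by (3), the left side equals

$$
D_\nu(dp)\,\frac{t_x(dy)+\alpha\,p(dy)}{\alpha+|t_x|}\,R_{\alpha p+t^{xy}}(d\pi).
$$

The part containing $t_x(dy)$ is the first term of (5). Applying (2) to $D_\nu(dp)\,p(dy)$ turns the other part into the second term. □

The weights and updates in (5) are exactly those in (4). This gives the main result.

**Proposition 2.** *Let $\alpha,\gamma>0$ and let $q$ be any probability measure on $\mathbb R$. The hierarchical Hoppe RUP $(X_n)$ has the same law as the process $(Y_n)$ generated as follows:*

*(i) $p_0\sim DP(\gamma q)$;*

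*(ii) given $p_0$, $\Pi$ is a transition matrix on $I(p_0)$ with i.i.d. $DP(\alpha p_0)$ rows;*

*(iii) given $(p_0,\Pi)$, $(Y_n)$ is a Markov chain on $I(p_0)$ with initial distribution $p_0$ and transition matrix $\Pi$.*

**Proof.** Since $p_0$ is discrete, (1) shows that the rows in (ii) are carried by $I(p_0)$, so the description makes sense. The pair $(p_0,\Pi)$ has law $H_{\gamma q,0}$. We claim that, for every $n\ge0$,

$$
H_{\gamma q,0}(d\theta)\,p(dx_0)\,\pi_{x_0}(dx_1)\cdots\pi_{x_{n-1}}(dx_n)
=E\big[\delta_{X_0}(dx_0)\cdots\delta_{X_n}(dx_n)\,H_{\nu_n,T_n}(d\theta)\big].\tag{6}
$$

For $n=0$, this is (2) with $\nu=\gamma q$ and the kernel $R_{\alpha p}(d\pi)$ appended.

Assume (6) for $n$, and append $\pi_{x_n}(dx_{n+1})$ to both sides. Inside the expectation $x_n=X_n$, which is an atom of $\nu_n$. Hence (5) and (4) give

$$
H_{\nu_n,T_n}(d\theta)\,\pi_{X_n}(dx_{n+1})=E\big[\delta_{X_{n+1}}(dx_{n+1})\,H_{\nu_{n+1},T_{n+1}}(d\theta)\mid\mathcal F_n\big].
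$$

The tower property yields (6) for $n+1$.

Finally, integrate out $\theta$ in (6). The left side becomes the law of $(Y_0,\dots,Y_n)$, and the right side the law of $(X_0,\dots,X_n)$. □

For diffuse $q$, this is the representation in Proposition 5 of Fortini and Petrone (2012), with $\Pi_{\xi,\xi'}=\Pi_\xi(\{\xi'\})$ for $\xi,\xi'\in\mathbb R$. For $q$ with support $I=\{1,2,\dots\}$, (1) gives $I(p_0)=I$ a.s., and we obtain their Proposition 4.

### 4.2. The parameters as functions of the colors

By Proposition 2, one can always adjoin to $(X_n)$ a pair $(p_0,\Pi)$ satisfying (i)–(iii), by sampling it from its conditional law given the path. In the two cases just mentioned, no enlargement of the probability space is needed.

**Proposition 3.** *If $q$ is not finitely supported, there is a measurable map $\Phi$ such that (i)–(iii) hold for $X=(X_n)$ itself, with $(p_0,\Pi)=\Phi(X)$.*

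**Proof.** It is enough to find $\Phi$ with $(p_0,\Pi)=\Phi(Y)$ a.s., because $(X,\Phi(X))$ and $(Y,\Phi(Y))$ have the same law.

There are infinitely many disjoint Borel sets of positive $q$-measure, so $I(p_0)$ is a.s. infinite by (1) and discreteness. Condition on $p_0$. By Proposition 1, $Y$ is then a Hoppe RUP on $I(p_0)$ with $\mu_x=\alpha p_0$. Whatever the past, $Y_{n+1}=y$ with probability at least $\alpha p_0(y)/(\alpha+n)$. For every $y\in I(p_0)$ and every $m$,

$$
\prod_{n\ge m}\Big(1-\frac{\alpha p_0(y)}{\alpha+n}\Big)=0,
$$

so each state of $I(p_0)$ is a.s. visited infinitely often.

At the first visit to a state, its urn holds only black balls, so the next state has law $p_0$ given the past. The states that follow first visits thus form an infinite i.i.d. sample from $p_0$, and their empirical distributions converge weakly to $p_0$ a.s.

Now condition on $\Pi$ as well. By the strong Markov property, the states that follow the visits to $x\in I(p_0)$ are i.i.d. from $\Pi_x$, so their empirical distributions converge weakly to $\Pi_x$ a.s. These limits define $\Phi$, which we set to a fixed value wherever they fail to exist. □

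### 4.3. Infinite HMMs and related processes

Identity (6) also gives the posterior. The conditional law of $(p_0,\Pi)$ given the first $n+1$ colors is $E[H_{\nu_n,T_n}\mid X_0,\dots,X_n]$, an average over the unobserved contents of the oracle. This is the form taken, for the state sequence of the iHMM, by the posterior described in Teh and Jordan (2010).

Fortini and Petrone (2012, Section 4.4) suggest describing the sticky iHMM of Fox et al. (2011) by placing $\kappa\ge0$ initial balls of color $x$ in $U_x$. In our notation, the counts then start from $T_{0,x}=\kappa\delta_x$. The current state is still an atom of $\nu_n$, since the extra balls only repeat that state. The proofs of Lemma 2 and Proposition 2 apply with $H_{\gamma q,T_0}$ in place of $H_{\gamma q,0}$. They give the same equality in law, with conditionally independent rows $\Pi_x\sim DP(\alpha p_0+\kappa\delta_x)$.

## 5. Final remarks

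The shortest alternative proof we know of is obtained by inserting the independent-urns argument into the proof of Fortini and Petrone (2012). It has four steps:

1. Prove the Blackwell–MacQueen representation for one urn.
2. Realize the process from infinite sequences of draws sampled in advance.
3. Represent the oracle's sequence, and check that conditioning on its directing measure leaves a Hoppe RUP on the random set of atoms.
4. Represent the sequence of each remaining urn, and check that a walk reading independent i.i.d. sequences is a Markov chain.

The first step alone requires Lemma 1 and an induction, or an equivalent moment computation. Our proof of Proposition 2 consists of that same lemma and one induction, with the one-display proof of Lemma 2 replacing steps 2–4. The computation closes because the total mass $|\alpha p+t_x|=\alpha+|t_x|$ does not depend on $p$. The mean of a row is therefore affine in $p$, and the identity that updates the row can be used again to update the oracle.
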